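# Algebraic Ground Truth Inference for Classifiers with Bounded-Order Interactions via Heights

Claude

*Autonomous unpublished manuscript*

This paper takes up two questions from the supplement to *Algebraic Ground Truth Inference for Possibly Independent Binary Classifiers via Data Moments* (Anonymous, n.d.). Can error independence be verified without labels? And can unlabeled votes evaluate classifiers that are not independent?

Some assumption is needed, because any division of the observed counts among the labels is a possible ground truth. We assume that every voting pattern occurs on every label, and that the classifiers interact at most $k$ at a time in the log-linear sense. Independence is $k=1$, and Ising models are $k=2$. The interactions are unknown. They may involve every group of $k$ classifiers, have any size or sign, and change with the label.

For $L$ labels we find a number $D$ that does not depend on the size of the ensemble and is polynomial in $k$ for fixed $L$. It has the following properties.

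- After at most $D$ adaptively chosen votes are read, any two solutions agree, up to renaming labels and merging labels that the remaining votes cannot tell apart (Theorem 1).
- Explicit conditions on one solution, which can be checked without labels, make it unique up to the names of the labels (Theorem 2).
- Consider binary classification with pair interactions, and suppose no $2D+2$ votes make the labels indistinguishable to the rest. Then a rival solution can only flip the label according to the parity of at most two votes (Theorem 3).
- Suppose the independent model fits a binary ensemble with more than $2D+2$ informative classifiers, and no vote is ever evidence against the label it names. Then the true errors are independent (Theorem 4).

The supplement observes that ground truth statistics are integer ratios and that their arithmetic can expose a false model. Our proof develops this observation by comparing the sizes of the counts at all primes at once. It applies to real probabilities as well as to counts.

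These are theorems about exact solutions. We give no efficient algorithm or sampling rate, and our constants are far too large for practical ensembles.

Section 1 defines the statistics and Section 2 proves the theorems. Section 3 gives ensembles that mark their limits. Section 4 compares them with earlier work and credits the ideas used in the proof.

## 1. Definitions of sample statistics

### 1.1. Ground truth counts and observable voting patterns

Classifier $i$ votes in a nonempty set $\Omega_i$. A voting pattern is a point $x\in\Omega=\Omega_1\times\dots\times\Omega_n$. Let $u_\ell(x)$ count the items with true label $\ell$ and voting pattern $x$. We observe only

$$f(x)=\sum_{\ell=1}^{L}u_\ell(x). \tag{1}$$

The table $u=(u_1,\dots,u_L)$ determines the prevalences, the accuracies and the correlation statistics $\Gamma$ of every order. Our aim is to recover the whole table.

Below, the $u_\ell$ may be any positive real functions, so counts and probabilities are treated together. The sets $\Omega_i$ may be infinite unless we say otherwise.

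### 1.2. Sample interaction statistics

A function $P$ on $\Omega$ has *order at most $k$* if it is a sum of functions that each depend on at most $k$ votes. Constants have order zero. For $S\subseteq\{1,\dots,n\}$ and $x,y\in\Omega$, put

$$\Delta_SP(x,y)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}P(y_T,x_{T^c}). \tag{2}$$

The numbers $\exp(\Delta_S\log u_\ell)$ are the *cross ratios* of the classifiers in $S$ on label $\ell$. For $|S|=2$ they are conditional odds ratios. On a finite sample they are all integer ratios.

The operator $\Delta_S$ annihilates any function that ignores a vote in $S$. Möbius inversion gives $P(y)=\sum_S\Delta_SP(x,y)$. These two remarks yield the following facts.

**(F1)** $P$ has order at most $k$ if and only if $\Delta_SP\equiv0$ whenever $|S|>k$.

**(F2)** If $P$ has order at most $d$ and $|S|=d$, then $\Delta_SP(x,y)$ depends only on $x_S$ and $y_S$.

**(F3)** Suppose $P$ has order exactly $d\ge1$. Call $S$ a *leading set* if $|S|=d$ and $\Delta_SP\not\equiv0$. Leading sets exist, and fixing a set of votes that meets all of them lowers the order of $P$.

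### 1.3. Solutions, slices and query trees

An *order-$k$ solution* for $f$, where $k\ge1$, is a table of positive functions that satisfies Equation 1 and in which each $\log u_\ell$ has order at most $k$. By (F1), this means that all cross ratios of more than $k$ classifiers equal one. For finite $\Omega$, the solutions are therefore the positive points of a polynomial system.

A *slice* is a subset of $\Omega$ obtained by fixing some votes. A *query tree* of depth $D$ reads at most $D$ votes, choosing each one in light of those already read. Its leaves partition $\Omega$ into slices with at most $D$ fixed votes.

Two labels $a\ne b$ are *proportional* on a slice if $u_a/u_b$ is constant there. The unfixed votes then say nothing about which of the two is correct. A solution is *$c$-separated* if no two labels are proportional on any slice with at most $c$ fixed votes.

### 1.4. Binary classifiers and sample error independence

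For two labels $\alpha,\beta$ and binary votes, write $\sigma_i=+1$ for a vote for $\alpha$ and $\sigma_i=-1$ for a vote for $\beta$. Put $\sigma_T=\prod_{i\in T}\sigma_i$. The order of a function is now its degree as a multilinear polynomial.

Given $f$, a solution is determined by its *log ratio*

$$\Lambda=\log(u_\alpha/u_\beta). \tag{3}$$

The solution is *monotone* if $\Lambda$ is nondecreasing in each vote.

The supplement calls an ensemble independent when all its correlation statistics $\Gamma$ vanish. This says that each $u_\ell$ is a product of functions of single votes. For positive counts, sample independence is thus the same as order at most one.

In that case $\Lambda=\lambda_0+\sum_i\lambda_i\sigma_i$. We call classifier $i$ *informative* if $\lambda_i\neq0$. In terms of its label accuracies, this means $\phi_{i,\alpha}+\phi_{i,\beta}\ne1$.

## 2. Theorem proofs

For $k\ge1$ and $m\ge2$, put $\rho=\binom m2$, $N=m!$ and

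$$q_1=(24k^2m^2)^2,\qquad q_2=(384k^2m^4N^2)^2,\qquad q_3=(4k^2m^4)^2, \tag{4}$$

$$s=q_1^{\,m-2}q_2q_3,\qquad D(k,m)=k^2\rho^2s. \tag{5}$$

Thus $D(k,m)=C_mk^{4m+2}$ with $C_m=m^{O(m)}$. It depends on neither $n$ nor the sets $\Omega_i$.

### 2.1. How two solutions can differ

**Theorem 1** *Let $u$ and $u'$ be order-$k$ solutions for the same $f$, with $L$ and $L'$ labels, where $L+L'\le m$. There is a query tree of depth at most $D(k,m)$ with the following property. On each leaf, add together the proportional labels of $u$, and do the same for $u'$. The two resulting tables are equal on that leaf, up to the order of their labels.*

The theorem rests on a statement about linear independence.

**Proposition** *Let $\Omega$ be finite, with its coordinates partitioned into $s$ blocks, where $s$ is given by Equation 5. Let $P_1,P_2,\dots$ be at most $m$ real functions of order at most $k$. Suppose that for $i\ne j$, the difference $P_i-P_j$ is nonconstant on every slice obtained by fixing all votes outside one block. Then the functions $e^{P_j}$ are linearly independent.*

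We first deduce Theorem 1. Let the $P_j$ be the logarithms of all the functions in $u$ and $u'$.

Build the tree as follows. Suppose that on the current slice some difference $P_i-P_j$ is nonconstant, and that a set of at most $k\rho s$ votes meets all its leading sets. Read those votes. By (F3), the order of that difference falls on every branch, and no order rises. The orders of the differences initially sum to at most $k\rho$. The process therefore stops at depth at most $k^2\rho^2s$.

Consider a leaf. Group the functions $e^{P_j}$ into proportionality classes on it, and choose one representative from each class. Since the process stopped, the difference belonging to any two representatives has a leading set that avoids any prescribed $k\rho s$ votes. We can therefore greedily choose $s$ leading sets for each pair, with all the chosen sets disjoint. Form $s$ blocks, each made of one chosen set for every pair.

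For each chosen set $S$, take values $x_S,y_S$ at which the corresponding difference has $\Delta_S\ne0$. Allow the votes in $S$ only these values, and fix all votes outside the blocks. This gives a finite product inside the leaf, which satisfies the hypothesis of the Proposition by (F2). So the representatives are linearly independent on the leaf. This is also true, trivially, if there is only one class.

Now collect the identity $\sum_\ell u_\ell-\sum_\ell u'_\ell=0$ by proportionality class. By linear independence, the terms in each class cancel. That is the assertion of Theorem 1. ∎

### 2.2. A function of low order has a quiet block

The proof of the Proposition uses the next lemma three times.

**Lemma** *Let $\Omega$ be finite, and let $V$ be a finite-dimensional real space with norm $\|a\|=\sum_\nu\omega_\nu|a_\nu|$, where $\omega_\nu>0$. Let $G:\Omega\to V$ have order at most $k$, with $\|G(x)-G(y)\|\le H$ for all $x,y$. Given $x\in\Omega$ and disjoint sets of coordinates $B_1,\dots,B_q$, there is an index $l$ such that*

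$$\|G(y)-G(x)\|\le\frac{6k^2H}{\sqrt q} \tag{6}$$

*for every $y$ that agrees with $x$ outside $B_l$.*

For each $l$, choose such a point $y_l$ that maximizes the left side, and put $a_l=G(y_l)-G(x)$.

For $z\in\{0,1\}^q$, let $x(z)$ agree with $y_l$ on $B_l$ whenever $z_l=1$, and with $x$ elsewhere. The function $R(z)=G(x(z))-G(x)$ is a multilinear polynomial of degree at most $k$, with linear part $\sum_lz_la_l$. Its values on $[0,1]^q$ are convex combinations of its values at the vertices, so they have norm at most $H$.

Markov's inequality says that a real polynomial of degree at most $k$, bounded in absolute value by $H$ on $[0,1]$, has derivative bounded by $2k^2H$ there. For $I\subseteq\{1,\dots,q\}$, apply it to $t\mapsto R(t\mathbf 1_I)$ composed with any linear functional of norm one. At $t=0$ this gives $\|\sum_{l\in I}a_l\|\le2k^2H$. Hence, for every choice of signs,

$$\Big\|\sum_l\varepsilon_la_l\Big\|\le4k^2H .$$

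For real $b_l$ and independent uniform signs, Khintchine's inequality (Szarek, 1976) and Cauchy–Schwarz give

$$\mathbb E\Big|\sum_l\varepsilon_lb_l\Big|\ge\Big(\frac12\sum_lb_l^2\Big)^{1/2}\ge\frac1{\sqrt{2q}}\sum_l|b_l| .$$

Applying this in each coordinate of $V$ yields $\sum_l\|a_l\|\le4\sqrt{2q}\,k^2H$. The smallest term satisfies Equation 6, since $4\sqrt2<6$. ∎

### 2.3. Proof of the Proposition

We need some standard facts about a number field $K$ (Bombieri & Gubler, 2006, Chapter 1). Its absolute values $|\cdot|_v$, normalized to extend the usual and the $p$-adic ones on $\mathbb Q$, carry positive weights $w_v$. The weights of the archimedean ones sum to one, and so do the weights of those above any given prime. Each $a\in K^\times$ has $|a|_v=1$ for all but finitely many $v$ and satisfies the *product formula*

$$\sum_vw_v\log|a|_v=0. \tag{7}$$

The *height* of $a$ is

$$h(a)=\sum_vw_v\log\max(1,|a|_v)=\frac12\sum_vw_v\big|\log|a|_v\big|. \tag{8}$$

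For a positive integer ratio in lowest terms, this is the logarithm of the larger of the numerator and the denominator. The product formula gives

$$h(a/b)=\sum_vw_v\log\max(|a|_v,|b|_v)\le h(a)+h(b). \tag{9}$$

For a matrix $M$ with entries in $K^\times$, put

$$M_v=\prod_{l,j}\max(1,|M_{lj}|_v),\qquad E(M)=\sum_vw_v\log M_v=\sum_{l,j}h(M_{lj}).$$

Expanding the determinant shows that any minor $\Theta$ of size at most $m$ satisfies

$$|\Theta|_v\le M_v\ \ (v\text{ nonarchimedean}),\qquad|\Theta|_v\le N M_v\ \ (v\text{ archimedean}). \tag{10}$$

Suppose now that the Proposition fails, and write $g_j=e^{P_j}$.

**Step 1: we may assume that the values are algebraic.** Treat the finitely many values $g_j(x)$, and the coefficients of a nontrivial linear relation, as unknowns. Positivity, the cross ratio equations from (F1), the nonconstancy hypothesis and the relation together form a finite Boolean combination of polynomial equations and inequalities over $\mathbb Q$.

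By the Tarski–Seidenberg principle, such a system has a solution in real algebraic numbers whenever it has a real solution (Bochnak et al., 1998). We may therefore assume that every $g_j(x)$ is a positive element of a number field $K\subset\mathbb R$.

The cross ratio equations hold in $K$. So by (F1), the function $\log|g_j|_v$ has order at most $k$ for every $v$.

**Step 2: a shortest relation that stays shortest on smaller slices.** Call a slice a *$t$-slice* if it is obtained by fixing all votes outside $t$ blocks. Let $\mu(t)$ be the least number of the $g_j$ that are linearly dependent on some $t$-slice.

Dependence passes to smaller slices, so $\mu$ is nondecreasing. We have $\mu(s)\le m$ by assumption. We also have $\mu(1)\ge3$, because no two of the functions are proportional on a 1-slice. Hence $\mu$ takes at most $m-2$ values at the $m-1$ points

$$t=q_1^{\,i}q_2q_3,\qquad 0\le i\le m-2.$$

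Two consecutive values agree. So there is a $t\ge q_2q_3$ with $\mu(t)=\mu(q_1t)$. Call this common value $r$.

Choose a $q_1t$-slice $Z$ and, after renumbering, a relation

$$\sum_{j=1}^rc_jg_j=0\quad\text{on }Z. \tag{11}$$

We may take the $c_j$ in $K$, and they are all nonzero by minimality. Dividing all the functions by $g_1$ and rescaling the relation, we may assume that $g_1=1$ and $c_1=1$. This preserves the order bound and the differences $P_i-P_j$. On every $t$-slice inside $Z$, the $r$ functions have rank exactly $r-1$.

**Step 3: the heights on $Z$ are bounded.** For $x,y\in Z$, put

$$\delta(x,y)=\sum_{j=1}^rh\big(g_j(y)/g_j(x)\big),\qquad H=\max_{x,y\in Z}\delta(x,y).$$

Let $G(x)=(\log|g_j(x)|_v)_{j,v}$, keeping the finitely many coordinates that are not identically zero, with weights $w_v/2$. By Equation 8, $\delta(x,y)=\|G(y)-G(x)\|$. By Step 1, $G$ has order at most $k$.

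Fix any $x\in Z$, and divide the free blocks of $Z$ into $q_1$ groups of $t$. The Lemma gives a $t$-slice through $x$ on which

$$\delta(x,y)\le\frac{6k^2H}{\sqrt{q_1}}=\frac H{4m^2}.$$

Choose $y_1,\dots,y_{r-1}$ in this slice so that the matrix $M_{lj}=g_j(y_l)/g_j(x)$ has rank $r-1$. Then $E(M)\le H/(4m)$.

By Equation 11, the kernel of $M$ is spanned by $(c_jg_j(x))_j$, whose first entry is one. Cramer's rule writes each entry, up to sign, as a ratio of two maximal minors of $M$. Equations 9 and 10 now give

$$h\big(c_jg_j(x)\big)\le\frac H{4m}+\log N .$$

This holds at every $x\in Z$. The coefficient $c_j$ cancels when we divide the value at one point by the value at another. Summing over $j$ therefore gives $H\le H/2+2m\log N$. Since $\log N\le m^2$, we obtain

$$H\le4m^3. \tag{12}$$

**Step 4: on a smaller slice, all powers of the functions are dependent.** Fix $x\in Z$, and choose $q_2$ disjoint groups of $q_3$ free blocks. The Lemma and Equation 12 give a $q_3$-slice $Z'\subseteq Z$ through $x$ on which

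$$\delta(x,y)\le\frac{24k^2m^3}{\sqrt{q_2}}=\frac1{16mN^2}.$$

Take any $y_1,\dots,y_r\in Z'$, and now let $M$ be the square matrix $M_{lj}=g_j(y_l)/g_j(x)$. Then $\det M=0$ and $E(M)\le1/(16N^2)$. The entries are positive real numbers, so for real $\tau$ we can define

$$\Theta(\tau)=\det\big((M_{lj})^{\tau}\big)_{l,j}.$$

Let $p$ be a prime with $3N<p\le16N^2$. For a matrix $X$ of indeterminates, reduction modulo $p$ shows that

$$\det\big((X_{lj})^p\big)_{l,j}=(\det X)^p+p\,W(X),$$

where $W$ has integer coefficients and degree at most $p$ in each entry. Hence $\Theta(p)=pW(M)$.

For $v$ above $p$, it follows that $|\Theta(p)|_v\le p^{-1}M_v^{\,p}$. For all other $v$ we use Equation 10, with $M_v^{\,p}$ in place of $M_v$. If $\Theta(p)$ were nonzero, the product formula would give

$$0\le-\log p+\log N+pE(M)\le-\log3+1<0 .$$

So $\Theta(p)=0$.

There are at least $N$ primes in this range. Indeed, for $j\ge2$ the $j$th prime lies between $j$ and $j^2$, so the primes numbered $3N+1$ to $4N$ qualify.

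The function $\Theta$ is a real exponential sum $\sum_i\kappa_ie^{\gamma_i\tau}$ with at most $N$ terms. By Rolle's theorem, such a sum has fewer than $N$ real zeros unless it is identically zero. Therefore $\Theta\equiv0$, for every choice of $y_1,\dots,y_r\in Z'$.

**Step 5: large powers cannot be dependent.** Real exponential sums in $\tau$ form an integral domain. By Step 4, the matrix $(e^{\tau P_j(y)})$, with $y\in Z'$ and $j\le r$, has rank less than $r$ over its field of fractions. So there are exponential sums $b_j(\tau)$, not all zero, such that

$$\sum_{j=1}^rb_j(\tau)e^{\tau P_j(y)}=0\qquad\text{for all }y\in Z'\text{ and }\tau\in\mathbb R .$$

Let $J=\{j:b_j\ne0\}$, and for $j\in J$ let $\gamma_j$ be the largest exponent in $b_j$. At each $y$, the largest of the numbers $\gamma_j+P_j(y)$ must occur at least twice. Otherwise one term would dominate as $\tau\to\infty$. Hence

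$$\prod_{\substack{i,j\in J\\ i<j}}\big(\gamma_i-\gamma_j+P_i-P_j\big)=0\quad\text{on }Z'. \tag{13}$$

We show by induction on the number of factors that this product is not identically zero. Let $A$ be a partial product that is not identically zero, starting with the empty product. Its order is at most $k\rho$.

Choose $y^*\in Z'$ that maximizes $|A|$. Apply the Lemma to $A$ and the $q_3$ free blocks of $Z'$, using the bound $2|A(y^*)|$ on differences of values. We obtain a 1-slice through $y^*$ on which

$$|A(y)-A(y^*)|\le\frac{12k^2\rho^2}{\sqrt{q_3}}|A(y^*)|\le\frac34|A(y^*)| .$$

So $A$ has no zero on that slice. The next factor is nonconstant there by hypothesis, and hence is nonzero at some point of it. The next partial product is nonzero at that point.

This contradicts Equation 13 and proves the Proposition. ∎

### 2.4. When the solution is unique

**Theorem 2** *Let $L\ge2$ and $D=D(k,2L)$. Let $u$ be a $D$-separated order-$k$ solution with $L$ labels, and let $u'$ be any order-$k$ solution for the same $f$ with at most $L$ labels.*

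*(a) The solution $u'$ has exactly $L$ labels, and $u'_\ell(x)=u_{\pi_x(\ell)}(x)$, where the permutation $\pi_x$ is computed by a query tree of depth at most $D$.*

*(b) Let $1\le d\le k$, and suppose that all the functions $\log(u_a/u_b)$ and $\log(u'_a/u'_b)$ have order at most $d$. Suppose also that for each $a\neq b$, no set of at most $2D$ classifiers meets every $d$-element set $S$ with $\Delta_S\log(u_a/u_b)\not\equiv0$. Then $u'$ equals $u$ up to one permutation of the labels.*

*(c) For binary votes and two labels, if $u$ and $u'$ are both monotone, then $u'=u$.*

When $d=k$, the first condition in (b) is automatic, so all the hypotheses concern $u$ alone. For Ising models, the second condition asks that the graph of pairs whose couplings differ between two labels have no vertex cover of size at most $2D$. When $d=1$, part (b) covers models whose interactions are unknown but are the same on all labels.

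For (a), take the tree of Theorem 1. On each leaf, the $L$ functions $u_\ell$ lie in distinct proportionality classes. Each of these classes must contain a function of $u'$. There are at most $L$ such functions, so each class contains exactly one, and it equals the corresponding $u_\ell$.

For (b), put $U_\ell=\log u_\ell-\frac1L\sum_a\log u_a$, and define $U'_\ell$ in the same way. These functions have order at most $d$. Suppose that two leaves have permutations $\pi$ and $\tilde\pi$ with $\pi(\ell)=a\ne b=\tilde\pi(\ell)$. Then $U'_\ell=U_a$ on the first leaf and $U'_\ell=U_b$ on the second.

The two leaves fix at most $2D$ votes between them. Choose a $d$-element set $S$ that avoids these votes and has $\Delta_S(U_a-U_b)\not\equiv0$. By (F2), we can compute $\Delta_SU'_\ell$ on either leaf. This gives $\Delta_SU_a=\Delta_SU_b$, a contradiction.

For (c), suppose that some leaf exchanges the labels. There both $\Lambda$ and $-\Lambda$ are nondecreasing, so $\Lambda$ is constant. This contradicts separation. ∎

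Part (a) also extends the supplement's arithmetic alarm. Suppose the observed counts have a $D$-separated order-$k$ solution with an entry that is not an integer. Every other order-$k$ solution with $L$ labels contains that same entry. So the true counts cannot be both positive and of order at most $k$.

### 2.5. All solutions with pair interactions

**Theorem 3** *Consider binary votes and two labels, and let $D=D(2,4)$. Suppose that $f$ has a $(2D+2)$-separated order-2 solution with log ratio $\Lambda$. Then the log ratios of all the two-label order-2 solutions are exactly the functions*

$$\pm\,\sigma_T\Lambda,\qquad\text{where }|T|\le2\text{ and }\sigma_T\Lambda\text{ has order at most }2. \tag{14}$$

The condition on $T$ can be read from the coefficients of $\Lambda$. The set $\{i\}$ qualifies when every quadratic monomial contains $\sigma_i$. The set $\{i,j\}$ qualifies when every nonconstant monomial contains $\sigma_i$ or $\sigma_j$.

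Suppose first that $\Lambda'$ is one of the functions in Equation 14. The corresponding table $u'$ exchanges the two labels at some patterns, so $u'_\alpha u'_\beta=u_\alpha u_\beta$. Its logarithms are $\frac12(\log(u_\alpha u_\beta)\pm\Lambda')$, which have order at most two. So $u'$ is a solution.

For the converse we need one fact about affine functions of binary votes.

**(A)** A nonzero affine function is nonzero on at least half of the patterns. If it is nonzero on exactly half, then it depends on a set $T$ of one or two votes, and its support is $\{\sigma_T=1\}$ or $\{\sigma_T=-1\}$.

For functions of at most two votes, (A) holds because two zeros cannot differ in just one relevant vote. If the function depends on three or more votes, fix all but three of them and change signs to make the three coefficients positive. The zeros then form an antichain in the three-dimensional cube, so they occupy at most three of its eight points.

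Now let $\Lambda'$ be the log ratio of any two-label order-2 solution. By Theorem 2(a), $\Lambda'=\chi\Lambda$ for a sign $\chi$ computed by a query tree of depth at most $D$. If $\chi$ is constant, we are done. Otherwise put

$$A=\tfrac12(\Lambda+\Lambda'),\qquad B=\tfrac12(\Lambda-\Lambda').$$

These have order at most two, with $AB=0$ and $A+B=\Lambda$. The function $A$ vanishes on one leaf, and $B$ vanishes on another. Let $F$ be the set of at most $2D$ votes fixed by these two leaves. Every quadratic monomial of $A$ or $B$ meets $F$. So both are affine on each slice obtained by fixing $F$.

Suppose that neither is identically zero on such a slice. Their supports are disjoint, so by (A) they are complementary halves and depend on the same set of at most two votes. Fixing those votes as well makes $\Lambda$ constant, contrary to separation.

Thus on each such slice, one of $A,B$ is zero and the other is the nonconstant function $\Lambda$. It follows that $\Lambda'=\psi\Lambda$, where the sign $\psi$ depends only on the votes in $F$ and takes both values.

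Write $A=A_0+\sum_{i\notin F}\sigma_iA_i$, where the coefficients depend only on the votes in $F$. The $A_i$ with $i\notin F$ are affine. They vanish where $\psi=-1$, and at least one is nonzero. By (A), $\psi=1$ on at least half of the patterns. The same argument for $B$ shows that $\psi=-1$ on at least half.

A nonzero $A_i$ therefore has support exactly $\{\psi=1\}$, which is half of the patterns. By (A), $\psi=\pm\sigma_T$ with $|T|\le2$. ∎

### 2.6. Verifying sample independence without labels

**Theorem 4** *Consider binary votes and two labels, and let $D=D(k,4)=C_4k^{18}$. Suppose that the true counts are positive and their logarithms have order at most $k$. Suppose that the observed counts have an independent solution $u$ with more than $2D+2$ informative classifiers.*

*(a) There is a query tree of depth at most $D$ such that, on each leaf, the true counts equal either $u$ or $u$ with its labels exchanged.*

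*(b) If the true counts are monotone, they equal $u$ up to one global exchange of the labels. In particular, the classifiers are sample independent.*

*(c) If $k=2$, there are exactly $2(n+1)$ two-label order-2 solutions. Their log ratios are $\pm\Lambda$ and $\pm\sigma_i\Lambda$ for $1\le i\le n$, where $\Lambda$ is the log ratio of $u$.*

The affine function $\Lambda$ depends on more than $2D+2$ votes, so $u$ is $(2D+2)$-separated. Part (a) follows from Theorem 2(a).

For (b), suppose that the true log ratio is $\Lambda$ on one leaf and $-\Lambda$ on another. Some informative vote $i$ is free on both leaves. Monotonicity gives $\lambda_i\ge0$ and $-\lambda_i\ge0$, a contradiction.

For (c), apply Theorem 3. Each $\sigma_i\Lambda$ has order at most two. For $i\ne j$, the function $\sigma_i\sigma_j\Lambda$ has a cubic monomial, coming from any third informative classifier. Finally, the listed solutions are distinct: any two of the listed signs disagree throughout a slice with at most two fixed votes, and $\Lambda$ is not identically zero there. ∎

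## 3. Exemplar ensembles

### 3.1. Relabeling by one vote

Encode the label as $y=\pm1$, and consider the integer counts

$$u_y(\sigma)=\prod_{i=1}^n3^{(1+y\sigma_i)/2},\qquad u'_y(\sigma)=3^{(1+y)/2}\prod_{i=2}^n3^{(1+y\sigma_1\sigma_i)/2}.$$

Since $u'_y(\sigma)=u_{y\sigma_1}(\sigma)$, the two tables have the same observable counts. Table 1 shows how differently they evaluate the ensemble.

| table | order | prevalence of $\alpha$ | every label accuracy | monotone |
|---|---|---|---|---|
| $u$ | 1 | 1/2 | 3/4 | yes |
| $u'$ | 2 | 3/4 | 1/2 | no |

*Table 1.* Two ground truths with the same votes, for any $n\ge2$.

Adding classifiers does not remove this ambiguity. So the monotonicity assumption in Theorem 4(b) cannot simply be dropped.

### 3.2. Separation is needed

Suppose that $u$ is an order-$k$ solution with $u_a=\lambda u_b$ on a slice with $c$ fixed votes. On that slice, multiply $u_a$ by $1+\varepsilon$ and $u_b$ by $1-\lambda\varepsilon$. Their sum is unchanged, and each logarithm changes by a function of $c$ votes. Small values of $\varepsilon$ give infinitely many solutions of order $\max(k,c)$.

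Now let $\Omega$ be finite, and take the least such $c$. Let $k^*\ge k$ be the least order at which $f$ has infinitely many $L$-label solutions. This construction and Theorem 2(a) give

$$k^*\le\max(k,c)\le D(k^*,2L). \tag{15}$$

For fixed $L$, separation therefore determines, up to a polynomial, the order at which the solution set becomes infinite.

### 3.3. A lower bound on the number of votes

Take $t=2L-2$ disjoint groups of $k$ binary votes, and let $\chi_g$ be the product of the votes in group $g$. For positive $\eta_\ell$ and distinct $\theta_\ell\in(-1,1)$, put

$$u_\ell=\eta_\ell\prod_{g=1}^t(1+\theta_\ell\chi_g).$$

This is an order-$k$ solution, and it is $(kt-1)$-separated.

Its sum depends only on the moments $\sum_\ell\eta_\ell\theta_\ell^{\,j}$ with $0\le j\le2L-2$. If we include the moment $j=2L-1$, the Jacobian of the moments is a confluent Vandermonde matrix with rescaled columns, so it is nonsingular. Varying that last moment alone gives a curve of solutions with the same sum.

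Theorem 2(a) allows only finitely many solutions here. So any valid constant in that theorem satisfies $D\ge2k(L-1)$.

The gap to Equation 5 is large. Our $D(2,4)$ exceeds $10^{38}$, while this lower bound is 4. We do not know whether $D$ can be polynomial in $k$ and $L$ together.

### 3.4. Samples that are nearly of order $k$

A random sample will rarely satisfy the cross ratio equations exactly. Let $\Omega$ be finite, and let $u$ be a probability table that satisfies the hypotheses of Theorem 2(b) with $d=k$.

Consider a sequence of $L$-label frequency tables whose entries are bounded away from zero. Suppose their sums tend to $f$, and their cross ratios of more than $k$ classifiers tend to one. The sequence is bounded, and every limit point is an order-$k$ solution. So it converges to $u$, up to the order of the labels.

## 4. Comparison to previous work

### 4.1. Anonymous (n.d.), and Corrada-Emmanuel et al. (2020)

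These works solve the system for three independent binary classifiers and use an irrational root to reject independence. That test is one-sided, since a rational root does not establish independence.

Corrada-Emmanuel et al. also conjecture that consistent solutions on all trios of four classifiers force the pair and triple correlations to vanish. Table 1 shows that this needs further hypotheses. Theorem 4 gives hypotheses under which a fit of the full table does establish independence. Theorem 2 gives hypotheses under which all correlations can be measured.

### 4.2. Kruskal (1977), and Allman, Matias, and Rhodes (2009)

The case $k=1$ is tensor decomposition. Kruskal's theorem, its statistical use by Allman et al., and the splitting theorem of Lovitz and Petrov (2021) give much better constants there. Those arguments use a factorization of each label across groups of classifiers. With dense interactions and $k\ge2$, no such factorization exists.

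The ambiguity caused by exchanging labels within one stratum of an observed variable appears in Allman et al. (2015). Theorem 2(a) shows that, under separation, all ambiguity is of this kind.

### 4.3. Jaffe, Fetaya, Nadler, Jiang, and Kluger (2016), and other dependent models

Jaffe et al. allow dependence inside groups that are independent given the label. Anandkumar et al. (2012) learn mixtures of graphical models with sparse separators. Stanghellini and Vantaggi (2013) study local identifiability for a given graph. Montúfar and Morton (2017) compute dimensions of mixtures of hierarchical models, which bears on generic parameters. Balasubramanian et al. (2026) use Ising models to aggregate language model judges.

Theorem 1 holds at every positive parameter, with no sparsity or conditional independence. We know of no earlier global description of the solutions in that generality. Covering every parameter matters for Theorem 4, because independent ensembles are not generic among ensembles of order $k\ge2$.

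### 4.4. Nisan and Szegedy (1994), and Kothari, Kovacs-Deak, Wang, and Yang (2026)

The use of Markov's inequality to bound sensitivity is due to Nisan and Szegedy. Our Lemma is a vector-valued form of it, close to a bound of Filmus et al. (2016). Lowering a degree by querying the leading monomials is an argument of Nisan and Smolensky, presented by Buhrman and de Wolf (2002).

Kothari et al. proved that the rational degree of a Boolean function is polynomially related to its degree. The argument at a maximizing point in Step 5 parallels theirs.

Theorem 1 contains their polynomial relation, with a worse exponent. Suppose $A$ and $B$ have degree at most $k$ and exactly one is nonzero at each point. Then $e^A+e^B=1+e^{A+B}$, and the tree of Theorem 1 decides which of the two is nonzero.

### 4.5. Evertse, Schlickewei, and Schmidt (2002), and Bombieri and Zannier (1995)

Equation 11 is a family of unit equations. Treating large and small heights separately is standard in that subject, and Step 3 is a gap principle of the usual determinant kind. The congruence in Step 4 goes back to Dobrowolski (1979), and Bombieri and Zannier used it for points of small height.

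The solution count of Evertse et al. is exponential in the rank of the multiplicative group involved. For binary votes that rank can grow like $n^k$, while there are only $2^n$ patterns, so the count does not directly give Theorem 1. Our proof instead applies the sensitivity bound to the height itself, and the rank never enters.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132, 2009.

Allman, E. S., Rhodes, J. A., Stanghellini, E., and Valtorta, M. Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference*, 3:189–205, 2015.

Anandkumar, A., Hsu, D., Huang, F., and Kakade, S. M. Learning mixtures of tree graphical models. In *Advances in Neural Information Processing Systems 25*, 2012.

Anonymous. Supplement: Algebraic ground truth inference for possibly independent binary classifiers via data moments. Manuscript, n.d.

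Balasubramanian, K., Podkopaev, A., and Kasiviswanathan, S. P. Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336, 2026.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Bombieri, E. and Gubler, W. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

Bombieri, E. and Zannier, U. Algebraic points on subvarieties of $\mathbb G_m^n$. *International Mathematics Research Notices*, 1995(7):333–347, 1995.

Buhrman, H. and de Wolf, R. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288:21–43, 2002.

Corrada-Emmanuel, A., Pantridge, E., Zahrebelski, E., Chaganti, A., and Simeonov, S. Independence tests without ground truth for noisy learners. arXiv:2010.15662, 2020.

Dobrowolski, E. On a question of Lehmer and the number of irreducible factors of a polynomial. *Acta Arithmetica*, 34:391–401, 1979.

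Evertse, J.-H., Schlickewei, H. P., and Schmidt, W. M. Linear equations in variables which lie in a multiplicative group. *Annals of Mathematics*, 155:807–836, 2002.

Filmus, Y., Hatami, H., Keller, N., and Lifshitz, N. On the sum of the $L_1$ influences of bounded functions. *Israel Journal of Mathematics*, 214:167–192, 2016.

Jaffe, A., Fetaya, E., Nadler, B., Jiang, T., and Kluger, Y. Unsupervised ensemble learning with dependent classifiers. In *Proceedings of AISTATS*, pp. 351–360, 2016.

Kothari, R., Kovacs-Deak, M., Wang, D., and Yang, R. Z. Rational degree is polynomially related to degree. Preprint, 2026.

Kruskal, J. B. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138, 1977.

Lovitz, B. and Petrov, F. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.

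Montúfar, G. and Morton, J. Dimension of marginals of Kronecker product models. *SIAM Journal on Applied Algebra and Geometry*, 1:126–151, 2017.

Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

Stanghellini, E. and Vantaggi, B. Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli*, 19:1920–1937, 2013.

Szarek, S. J. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.
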